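\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of Posterior Consistency for Mixtures of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of strong and weak posterior consistency for the mixture of subspaces model of St.~Thomas, Lin, Lim and Mukherjee. The main obstacle is the size of a model in which every component has its own dimension, orientation and scales. We overcome it by rounding the components and the weights: one application of Markov's inequality shows that the rounded mixture can almost always be written as a short word in three letters, and there are few short words. The proof quotes no consistency theorem, entropy bound or Kullback--Leibler support theorem. It allows any prior on the subspaces, and needs neither truncated variances nor a tail condition on the number of components.
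\end{abstract}
\maketitle

\section{Introduction}

Data drawn from several populations often lie near a union of affine subspaces whose dimensions differ. St.~Thomas, Lin, Lim and Mukherjee \cite{SLLM} proposed a Bayesian normal mixture for such data. Their main theoretical result is that its posterior concentrates almost surely on every Hellinger neighborhood of the true density \cite[Theorem 5.2]{SLLM}, and so on every weak neighborhood \cite[Theorem 5.1]{SLLM}. The purpose of this paper is to prove this result in a simpler way.

The usual route to such a theorem originates with Schwartz \cite{Schwartz} and was developed in \cite{Barron,BSW,GGR}. One shows that the prior charges Kullback--Leibler neighborhoods of the truth, and then finds sieves of small entropy that carry all but an exponentially small part of the prior. Walker \cite{Walker} replaced the second step by a summability condition on prior probabilities. Normal location mixtures were treated along these lines in \cite{GGR,LPW,STG,WG10}. The proof in \cite{SLLM} imports Kullback--Leibler support from \cite{Page,WG10} and then estimates covering numbers for the weights, the locations and the covariance eigenvalues.

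The closest other result known to us is that of Canale and De Blasi \cite{CDB} on Dirichlet process mixtures with a separate covariance matrix in each component. They adapt the support theorem of \cite{WG08}, cut a sieve into pieces according to the location and condition number of every component, and sum entropy bounds against the prior masses of the pieces. Xie and Xu \cite{XX} apply that method to finite mixtures, assuming simultaneously diagonalizable covariances with spectra in a compact interval and a light-tailed prior on the number of components. Recently Bariletto and Walker \cite{BW} avoided prior entropy conditions by means of a sieve selected by the posterior. Their mixture theorems concern univariate kernels with one common scale, and do not cover the present model.

Our main idea is to attach a single cost to a mixture. Round the $k$th component to a member of a fixed list, let $\ell_k$ be the number of binary digits of its position in the list, and let $w_k$ be its weight. The cost is $\sum_k\min(Nw_k,1)\,\ell_k$, where $N$ is a small multiple of the sample size. Whatever the weights, the cost is $O(N)$ outside an event of prior probability $e^{-N}$. The cost controls both the error in rounding the weights to multiples of $1/N$ and the length of a word recording the result. This one estimate replaces all of the entropy and tail calculations.

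The surrounding ideas are not ours. Counting densities by the lengths of their descriptions is the method of Barron and Cover \cite{BC}, and the moment bound we use for the position in the list is a relative of the summability conditions in \cite{LPW,Walker}. The final testing step is the classical one of \cite{Barron,GGR,Schwartz}. Mixing in a little of a normal density to obtain Kullback--Leibler approximation is also a known device; Nguyen \cite{Nguyen} uses it for continuous positive densities under the same two integrability conditions as ours. We prove what we need of each.

Section~\ref{model} recalls the model and isolates the properties of the prior that matter. Section~\ref{consist} contains the whole proof. Section~\ref{discuss} comments on the scope of the result.

\section{Model specification}\label{model}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_1$ for the norm of $L^1(\R^m)$. For $a\in\R^m$ and an invertible matrix $B$, let $\varphi_{a,B}$ be the density of $\mathcal N_m(a,BB^{\mathsf T})$. Prior probability and expectation are denoted by $\Pi$ and $\E$, and $P_f$ is the law of an i.i.d.\ sequence with density $f$.

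\subsection{Likelihood specification}
The $k$th component has a subspace of dimension $d_k$ with orthonormal basis $U_k$, a mean $\mu_k\in\R^{d_k}$ and a diagonal covariance $\Sigma_k$ within the subspace, an offset $\theta_k$ orthogonal to it, and a residual variance $\sigma_k^2$. The density of an observation is\footnote{This is the model of \cite[Section 2]{SLLM}. In Section 5 of that paper one occurrence of $\sigma_k^2$ appears without its subscript. With an independent variance in that place the matrix would not always be positive definite.}
\[
f=\sum\nolimits_{k=1}^K w_k\varphi_{a_k,B_k},\qquad a_k=U_k\mu_k+\theta_k,\qquad
B_k=\bigl[U_k(\Sigma_k-\sigma_k^2I)U_k^{\mathsf T}+\sigma_k^2I\bigr]^{1/2}.
\]

\subsection{Prior specification}
The components are i.i.d.\ and independent of $(K,w)$. In \cite{SLLM} the law of $(d_k,U_k)$ comes from a distribution on a sphere; here it may be arbitrary. Given $U_k$, the other parameters are independent: $\mu_k$ and $\theta_k$ are centered isotropic normal vectors in their respective spaces, while $\sigma_k^2$ and the diagonal entries of $\Sigma_k$ have Gamma or inverse Gamma laws. These laws may be truncated to $[0,M]$, as in \cite[Theorem 5.2]{SLLM}, or left untruncated.

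We use just two facts about the law of a component $(a,B)$.
\begin{enumerate}
\item[(P1)] $R=\norm{a}+\norm{B}+\norm{B^{-1}}$ has a finite moment of some positive order.
\item[(P2)] For some $s_0>0$, the support contains all pairs $(a,sI)$ with $a\in\R^m$ and $0<s<s_0$.
\end{enumerate}
To verify them, condition on the basis. Then $a$ is a nondegenerate normal vector, independent of the variances, with $\E\norm{a}^2$ bounded uniformly in the basis. Every eigenvalue of $B^2$ is one of the variances. Each variance $v$ has $\E(v^t+v^{-t})<\infty$ for small $t>0$, which gives (P1). Each has a positive density on an interval $(0,s_0^2)$, and $B$ is near $sI$ when all of them are near $s^2$, which gives (P2).

Given $K$, the weights are Dirichlet. The status of $K$ needs a comment. It is fixed when the model is introduced in \cite{SLLM}, is chosen large in terms of the accuracy in the proof of weak consistency, and is of order $\sqrt n$ in the proof of strong consistency. Some such freedom is necessary, as we check in Section~\ref{discuss}. We cover these choices, and a random $K$, by letting the law of $(K,w)$ depend on the sample size $n$ subject to one condition:
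\begin{equation}\label{weights}
\liminf_{n\to\infty}\ \Pi\bigl(K\le\delta n,\ \max\nolimits_k w_k\le\delta\bigr)>0.
\end{equation}
For a given $\delta>0$ this holds in each of the following cases.
\begin{enumerate}[\upshape (a)]
\item $K$ has any fixed prior with unbounded support.
\item $K=K_n\to\infty$ and $K_n/n\to0$, with Dirichlet parameters $\alpha_k$ in a fixed compact subset of $(0,\infty)$.
\item $K$ is a constant greater than $1/\delta$.
\end{enumerate}
For (a) and (c), note that a Dirichlet law charges every neighborhood of the uniform weights. For (b), note that $\E\sum_k w_k^2\le(1+\max_k\alpha_k)/(1+\sum_k\alpha_k)\to0$.

\section{Posterior consistency}\label{consist}

Let $x_1,x_2,\dots$ be i.i.d.\ with a density $f_0$ such that
\begin{equation}\label{truth}
\int f_0\log^+ f_0\,dx<\infty,\qquad \int\norm{x}^2f_0(x)\,dx<\infty.
\end{equation}
The upper bound on $f_0$ and the moment condition assumed in \cite{SLLM} imply \eqref{truth}, and the other regularity conditions there are not needed. Put
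\[
d_H(f,f_0)^2=\frac12\int\bigl(\sqrt f-\sqrt{f_0}\bigr)^2dx,\qquad U_\epsilon(f_0)=\{f:d_H(f,f_0)<\epsilon\}.
\]
We recall that $2d_H(f,f_0)^2\le\norm{f-f_0}_1\le2\sqrt2\,d_H(f,f_0)$. The posterior is
\[
\Pi(A\mid x_1,\dots,x_n)=\frac1{D_n}\int_A\Lambda_n\,d\Pi,\qquad
\Lambda_n(f)=\prod_{i=1}^n\frac{f(x_i)}{f_0(x_i)},\qquad D_n=\int\Lambda_n\,d\Pi.
\]

We begin with the denominator. It suffices to find enough mixtures that lie pointwise above a multiple, close to one, of a single good approximation to $f_0$.

\begin{lemma}\label{denominator}
For every $\eta>0$ there is $\delta>0$ such that, under \eqref{weights}, $P_{f_0}$-almost surely $D_n\ge e^{-5\eta n}$ for all large $n$.
\end{lemma}

\begin{proof}
Call $\varphi_{a,sI}$ \emph{spherical} if $0<s<s_0$. We have $f_0*\varphi_{0,sI}\to f_0$ in $L^1$ as $s\to0$, and each convolution is an $L^1$ limit of finite spherical mixtures because translation is continuous in $L^1$. So there are finite spherical mixtures $h_i\to f_0$ almost everywhere. Fix a spherical $\gamma$. The functions
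\[
\log^+\frac{f_0}{e^{-\eta}h_i+(1-e^{-\eta})\gamma}
\]
converge almost everywhere to a limit that is at most $\eta$, and are bounded by $\log^+f_0$ plus a constant times $1+\norm{x}^2$. By \eqref{truth} and dominated convergence, some finite spherical mixture $h=\sum_jv_j\gamma_j$, with all $v_j>0$, satisfies
\begin{equation}\label{KL}
\int f_0\log^+(f_0/h)\,dx<2\eta.
\end{equation}

Write $\gamma_j=\varphi_{a,sI}$ and choose $u\in(s,s_0)$ with $m\log(u/s)<\eta$. In the identity
\[
\eta+\log\frac{\varphi_{a,uI}(x)}{\gamma_j(x)}=\Bigl(\eta-m\log\frac us\Bigr)+\frac{s^{-2}-u^{-2}}2\,\norm{x-a}^2
\]
both coefficients on the right are positive. A small change in $(a,uI)$ adds a quadratic polynomial with small coefficients, so the expression stays positive on all of $\R^m$. By (P2) there is therefore $p>0$ such that, for each $j$, a component is everywhere at least $e^{-\eta}\gamma_j$ with probability at least $p$.

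Choose $\delta$ so that $p^\delta\ge e^{-\eta}$ and $v_j-\delta\ge e^{-\eta}v_j$ for all $j$. Condition on a value of $(K,w)$ with $K\le\delta n$ and $\max_kw_k\le\delta$. Put $k$ in block $j$ if
\[
v_1+\dots+v_{j-1}<w_1+\dots+w_k\le v_1+\dots+v_j.
\]
Block $j$ then has total weight at least $v_j-\delta$. With probability at least $p^K\ge e^{-\eta n}$, every component in every block $j$ is at least $e^{-\eta}\gamma_j$, and then $f\ge e^{-2\eta}h$. Hence
\[
D_n\ge\Pi\bigl(K\le\delta n,\ \max\nolimits_kw_k\le\delta\bigr)\,e^{-3\eta n}\Lambda_n(h).
\]
By \eqref{KL} and the strong law of large numbers, $\liminf n^{-1}\log\Lambda_n(h)>-2\eta$ almost surely. Together with \eqref{weights} this proves the lemma.
\end{proof}

The next lemma is the heart of the proof. It uses only (P1), and holds for every law of $(K,w)$.

\begin{lemma}\label{words}
For every $r>0$ there are $c\in(0,r^2)$ and sets $G_n\subset L^1(\R^m)$, not depending on the law of $(K,w)$, such that for all large $n$
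\[
\lvert G_n\rvert\le e^{nr^2},\qquad \Pi\bigl(\norm{f-g}_1>r\text{ for all }g\in G_n\bigr)\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
We first round one component $(a,B)$. Let $q=\lceil R/\tau\rceil$, where $0<\tau<1/m$, and round all entries to the nearest multiples of $1/q$ to get $(a',B')$. Both $B^{-1}(a'-a)$ and $B^{-1}B'-I$ have norm at most $m\tau$, so $B'$ is invertible. The substitution $x=a+By$ gives
\[
\norm{\varphi_{a,B}-\varphi_{a',B'}}_1=\norm{\varphi_{0,I}-\varphi_{B^{-1}(a'-a),\,B^{-1}B'}}_1.
\]
Pointwise convergence of densities to a density implies $L^1$ convergence, so we can fix $\tau$, depending only on $r$ and $m$, to make this at most $r/3$.

The rounded density is determined by the integer vector $(q,qa',qB')$, whose entries are $O(R^2)$. List the possible vectors in order of nondecreasing maximum norm, and let $g_1,g_2,\dots$ be the corresponding densities. Then $\varphi_{a',B'}=g_J$, where $J$ is bounded by a polynomial in $R$. Let $\ell(i)\le1+\log_2i$ be the number of binary digits of $i$. By (P1) and dominated convergence, $\E\,e^{t\ell(J)}\le e$ for some $t>0$.

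Now let $J_k$ be the index of the $k$th component. Put $C=2/t$, $c=r^2/((C+1)\log4)$ and $N=cn$, and define the cost
\[
Z=\sum\nolimits_k\min(Nw_k,1)\,\ell(J_k).
\]
By independence and the concavity of $y\mapsto y^s$ for $0\le s\le1$,
\[
\E\bigl(e^{tZ}\mid K,w\bigr)\le\prod\nolimits_k\bigl(\E\,e^{t\ell(J)}\bigr)^{\min(Nw_k,1)}\le e^N.
\]
Markov's inequality gives $\Pi(Z>CN)\le e^{-N}=e^{-cn}$.

Suppose that $Z\le CN$. Merge the components that have the same index and round the weights down:
\[
\omega_i=\sum\nolimits_{k:J_k=i}w_k,\qquad g=\frac1N\sum\nolimits_i\lfloor N\omega_i\rfloor\,g_i.
\]
Let $G_n$ be the set of all $g$ obtained in this way from parameter values with $Z\le CN$. Since $\min(\,\cdot\,,1)$ is subadditive,
\begin{equation}\label{cost}
\sum\nolimits_i\min(N\omega_i,1)\,\ell(i)\le CN.
\end{equation}
Fix $L\ge3C/r$. Fewer than $2^L$ indices have $\ell(i)\le L$, so \eqref{cost} gives
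\[
\norm{f-g}_1\le\frac r3+\frac1N\sum\nolimits_i\min(N\omega_i,1)\le\frac r3+\frac{2^L}N+\frac CL,
\]
which is at most $r$ for large $n$.

Finally, for each $i$ with $N\omega_i\ge1$, write $i$ in binary followed by $\lfloor N\omega_i\rfloor$ stars. The resulting word in the letters $0,1,*$ determines $g$. It has at most $CN$ digits, by \eqref{cost}, and at most $N$ stars. Padding with blanks, we get $\lvert G_n\rvert\le4^{(C+1)N}=e^{nr^2}$.
\end{proof}

To finish we need only Hoeffding's inequality \cite{Hoeffding}: in $n$ independent trials, the relative frequency of an event exceeds its probability by $r$ or more with chance at most $e^{-2nr^2}$, and the same bound holds for a shortfall of $r$ or more.

\begin{theorem}\label{main}
Let $f_0$ satisfy \eqref{truth}. For every $\epsilon>0$ there is $\delta>0$ such that \eqref{weights} implies
\begin{equation}\label{conclusion}
\Pi\bigl(U_\epsilon(f_0)\mid x_1,\dots,x_n\bigr)\to1\qquad P_{f_0}\text{-almost surely},
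\end{equation}
at an exponential rate. In particular, in cases \textup{(a)} and \textup{(b)} the posterior is strongly and weakly consistent, and for a given $\epsilon$ the limit \eqref{conclusion} holds for every sufficiently large fixed $K$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{words} with $r=\epsilon^2/4$. For $g\in G_n$ let $T_g=\{x:g(x)>f_0(x)\}$. Let $A_n$ be the event that, for every $g\in G_n$, the fraction of $x_1,\dots,x_n$ lying in $T_g$ is at most $\int_{T_g}f_0+r$. Hoeffding's inequality gives $P_{f_0}(A_n^c)\le e^{-nr^2}$, so by the Borel--Cantelli lemma $A_n$ almost surely occurs for all large $n$.

If $f\notin U_\epsilon(f_0)$, then $\int(f-f_0)^+=\frac12\norm{f-f_0}_1\ge4r$. If also $\norm{f-g}_1\le r$ for some $g\in G_n$, then
\[
\int_{T_g}(f-f_0)\ge\int(g-f_0)^+-r\ge\int(f-f_0)^+-2r\ge2r,
\]
and so $P_f(A_n)\le e^{-2nr^2}$. Let $Y_n=\int_{U_\epsilon(f_0)^c}\Lambda_n\,d\Pi$. By Fubini's theorem and Lemma~\ref{words}, for large $n$,
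\[
\int_{A_n}Y_n\,dP_{f_0}\le\int_{U_\epsilon(f_0)^c}P_f(A_n)\,d\Pi(f)\le e^{-2nr^2}+e^{-cn}\le2e^{-cn}.
\]
Markov's inequality and the Borel--Cantelli lemma now show that almost surely $Y_n\le e^{-cn/2}$ for all large $n$. Take $\delta$ from Lemma~\ref{denominator} with $\eta=c/20$. Then almost surely, for all large $n$,
\[
\Pi\bigl(U_\epsilon(f_0)^c\mid x_1,\dots,x_n\bigr)=Y_n/D_n\le e^{-cn/4}.
\]

In cases (a) and (b), condition \eqref{weights} holds for every $\delta$, so \eqref{conclusion} holds for every $\epsilon$. Weak consistency follows because $\lvert\int\psi\,(f-f_0)\rvert\le2\sqrt2\,\norm{\psi}_\infty\,d_H(f,f_0)$ for all bounded measurable $\psi$. The assertion about fixed $K$ is case (c).
\end{proof}

\section{Discussion}\label{discuss}

The geometry of the subspaces entered only through (P1) and (P2), so consistency does not depend on how the prior treats the different dimensions. In particular, it does not need the prior mass on $d_k=m$ that is used in \cite{SLLM}.

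No single fixed $K$ can serve for all $f_0$ and $\epsilon$, even among smooth positive densities with normal tails. Let $f_0$ be the equal mixture of $\mathcal N_m(100je_1,I)$ for $j=1,\dots,4K$, and consider the $4K$ slabs $\lvert e_1^{\mathsf T}x-100j\rvert\le3$. The first marginal of a normal density is monotone on either side of its mode. After discarding the nearest slab on each side, the others therefore receive total mass at most $6/100$. So for any mixture $f$ of $K$ normal densities, some union of $2K$ slabs has mass at most $0.06$ under $f$ and at least $0.49$ under $f_0$. It follows that $U_{1/4}(f_0)$ contains no such mixture.

The bound on $Y_n$ used no property of $f_0$ or of the weights, and its proof is unchanged for $K=\infty$. For a fixed prior that charges every Kullback--Leibler neighborhood of $f_0$, it is classical that for each $\eta>0$, almost surely, $D_n\ge e^{-\eta n}$ for all large $n$ \cite{BSW,Schwartz}. Thus any normal mixture whose components are i.i.d., satisfy (P1) and are independent of the weights is strongly consistent throughout its Kullback--Leibler support. This includes Pitman--Yor and Gibbs-type weights, which were left for future work in \cite{CDB}.

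Like the theorems of \cite{SLLM}, Theorem~\ref{main} concerns the density under the ordinary posterior. It makes no claim about the Gibbs posterior used there for computation, or about recovering the individual subspaces.

\end{document}
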